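# An exponential lower bound for improving 2×2 pivots on the transportation polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct non-degenerate $m\times n$ transportation problems with a starting vertex from which cost-decreasing $2\times2$ pivots, however they are chosen, reach the optimum only after $2^{\Omega(m+n)}$ steps. We also prove that it is PSPACE-complete to decide whether such pivots can lead from a given vertex to an optimum.

&nbsp;

The transportation problem (TP) goes back to Hitchcock [10] and is one of the oldest applications of the simplex method. An $m\times n$ TP is given by positive supplies $r_1,\dots,r_m$, positive demands $c_1,\dots,c_n$ with the same total, and a unit cost $t_{ij}$ for each cell $(i,j)$. One minimizes $\sum_{i,j}t_{ij}x_{ij}$ over the transportation polytope, which consists of the matrices $X$ with

$$\sum_{j=1}^n x_{ij}=r_i,\qquad \sum_{i=1}^m x_{ij}=c_j,\qquad x_{ij}\ge0\qquad\text{for all } i,j.$$

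A *pivot*, that is, a step along an edge of the polytope, changes $X$ on a cycle of cells. It is a *$2\times2$ pivot* if the cycle has four cells, and it is *improving* if it strictly lowers the cost.

Stougie [16] bounded the diameter of the polytope by $O(\max\{m,n\}^3)$ using $2\times2$ pivots alone, and asked whether this result and its proof could help to design a strongly polynomial primal simplex algorithm. With all pivots allowed, the bound was lowered to $8(m+n-2)$ in [4] and to the Hirsch bound $m+n-1$ in [3]. Moreover, Orlin's algorithm [13] reaches an optimum in polynomially many pivots without ever raising the cost. So short paths to the optimum exist if we insist on $2\times2$ pivots, and also if we insist that the cost goes down.

We show that the two demands together can force exponential length. Improving $2\times2$ pivots can of course get stuck, but this is not what happens in our examples. From the starting vertex, every way of choosing them ends at the optimum, and the first $2^{\Omega(m+n)}$ choices are forced (Theorem 2). The same construction gives PSPACE-completeness (Theorem 3). For every $p\ge10$ it gives the bound $2^{\Omega((m+n)/p)}$ for improving pivots on at most $p$ rows (Corollary 1). A simpler example shows that, even without costs, the bound of [16] does not extend to faces of the polytope (Theorem 1).

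Exponential examples for the simplex method start with Klee and Minty [11] and, for networks, with Zadeh [17]. Predicting the path of the simplex method is PSPACE-complete for certain rules on general linear programs [1, 7], and NP-hard for Dantzig's rule on networks [6]. These results concern particular pivot rules. Lower bounds that hold for every choice of improving moves, and the accompanying PSPACE-completeness, are known for local search on NP-hard problems; see [15] and, for 2-opt, [9]. Our results are of this kind, but for a linear program. The closest result on 4-cycles that we know is that reconfiguring perfect matchings of a bipartite graph by such cycles is PSPACE-complete [2]. That problem has no costs, and its moves can be undone.

We start with standard facts (see [12]). Let $G(X)$ be the bipartite graph on the rows and columns whose edges are the cells with $x_{ij}>0$. A TP is *non-degenerate* if $G(X)$ is a spanning tree for every vertex $X$.

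**Lemma 1** *A feasible solution $X$ is a vertex if and only if $G(X)$ is a forest. If supplies and demands are integers, all vertices are integral. If $G(X)$ is a spanning tree, each cell outside it enters in exactly one pivot, which alternately raises and lowers the entries on the cycle closed by that cell.*

Thus a cell $(i,j)$ gives a $2\times2$ pivot exactly when $i$ and $j$ are at distance 3 in the tree.

Our instances are built as follows. The rows and columns are partitioned into trees, called *bodies*. One body, the *root*, is a single column $d_0$. Every other body has at least one edge. Body edges have cost 0. Let $\deg$ denote the degree within a body, let $W=3m$, and put

$$r_i=W\deg(i)+1,\qquad c_j=W\deg(j)\quad(j\ne d_0),\qquad c_{d_0}=m. \tag{1}$$

The extra unit per row is the usual perturbation behind strongly feasible trees [5].

A *configuration* gives each body other than the root a *link*. This is a cell whose row is in that body and whose column is in another body, its *parent*. We require that the links and the body edges together form a spanning tree. The *height* $h(U)$ of a body $U$ is the total cost of the links on the way from $U$ to the root.

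**Lemma 2** *The TP defined by (1) is non-degenerate, and every configuration is a vertex. If row $i$ is in body $U$ and column $j$ is in body $V$, the pivot in which $(i,j)$ enters changes the cost by $t_{ij}+h(V)-h(U)$ per unit. If $V$ is neither $U$ nor a descendant of $U$, this pivot replaces the link of $U$ by $(i,j)$.*

PROOF. A component of $G(X)$ that avoids $d_0$ would have total demand divisible by $W$. Its total supply would be congruent to its number of rows, which is between 1 and $m$. Hence $G(X)$ is always connected.

Root the tree of a configuration at $d_0$. Put $W$ on each body edge, and then send one unit from each row to $d_0$ along the tree. This satisfies (1). Each link receives a value between 1 and $m$, and each body edge a value of at least $2m$. So we have a vertex.

Give the rows of each body $U$ the potential $h(U)$ and its columns the potential $-h(U)$. On every tree edge the two potentials add up to the cost, which gives the formula. Under the last assumption, replacing the link of $U$ by $(i,j)$ yields another configuration. It differs from the first in one edge, so it is the outcome of the pivot. $\square$

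**Lemma 3** *In a configuration, let $i$ be a row of body $U$, and let $j$ be a column of another body at distance 3 from $i$. Then one of the following holds.*

*(H) The link of $U$ is $(i,j')$, and $j'$ and $j$ have a common neighbour other than $i$.*

*(V) The link of $U$ is $(i',j)$, and $i'$ and $i$ have a common neighbour in $U$.*

*(L) A child of $U$ has link $(i',j')$, where $(i,j')$ and $(i',j)$ are body edges.*

*In cases (H) and (V) the pivot moves the link of $U$ to $(i,j)$, and it is improving if and only if it lowers $h(U)$. In case (L) it is improving if and only if $t_{ij}+t_{i'j'}<0$.*

PROOF. Let the path be $i,j',i',j$. If its first edge is a link, we have (H). If its first two edges are body edges, the third is the link of $U$, and we have (V). Otherwise the second edge is the link of a child. That child has only one link, so the third edge is a body edge, and we have (L). The remaining assertions follow from Lemma 2. $\square$

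Pivots of type (H) allow one body to wait for another. We first use this without costs, in a doubling argument like that for the Chinese rings puzzle.

**Theorem 1** *For every $K\ge1$ there is a non-degenerate $7K\times(8K+1)$ transportation polytope with a face of diameter at most $K$ on which the $2\times2$ pivots form a connected graph of diameter at least $3\cdot2^K$.*

PROOF. Take bodies $U_1,\dots,U_K$ besides the root. Body $U_k$ is a path from a column $v_k$ to a column $w_k$ through seven rows, which we call $0,\dots,6$ in this order. The *track* of $U_1$ is the list of cells $(0,d_0),\dots,(6,d_0)$. For $k\ge2$, with $v=v_{k-1}$ and $w=w_{k-1}$, the track of $U_k$ is

$$(0,d_0),(0,v),(1,v),(2,v),(2,d_0),(2,w),(3,w),(4,w),(4,d_0),(4,v),(5,v),(6,v),(6,d_0).$$

Consider the face on which only body edges and track cells may be non-zero.

At any point of this face, the total on the track of $U_k$ is 7 plus the amount that $U_k$ receives from $U_{k+1}$. It is therefore between 7 and $m$. Balancing supply and demand on one side of a body edge shows that the value of that edge differs from $W$ by at most $m$. So a vertex of the face contains all body edges and at least one cell of each track. Being a tree, it contains exactly one. Conversely, each choice of one cell per track is a configuration. By Lemma 2 any one link can be changed in one pivot, so the face has diameter at most $K$.

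Case (L) of Lemma 3 does not occur on the face. Cases (H) and (V) move a link one place along its track. There are only two restrictions. The link of $U_k$ can pass between columns $d_0$ and $v_{k-1}$ only when the link of $U_{k-1}$ is the first cell of its track, and between $d_0$ and $w_{k-1}$ only when it is the last.

By induction on $k$, the links of $U_1,\dots,U_k$ can be brought to any prescribed places, so the graph is connected. While the link of $U_k$ traverses its track in either direction, the link of $U_{k-1}$ must be at its first cell, later at its last, and later still at its first. It thus makes two traversals. One traversal for $U_1$ takes at least 6 pivots, so one for $U_K$ takes at least $6\cdot2^{K-1}$. $\square$

This example moves links back and forth, which improving pivots cannot do. A body can still return to an earlier link. It leaves its parent, waits while the height of the parent drops, and comes back. We first organize this in an abstract system and then translate the system into a TP.

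Fix $K,N\ge1$. The *agents* of the system are *platforms* $P_0,\dots,P_K$, *conductors* $M_1,\dots,M_K$ and *tape agents* $T_1,\dots,T_N$. Every agent except $P_0$ has finitely many *states*, and each state *lies on* a platform. A state of $P_k$ always lies on a platform of smaller index. A *position* assigns a state to every agent except $P_0$.

A *move* $(\sigma,\gamma,\tau)$ takes one agent, the *mover*, from the *source* state $\sigma$ to a different *target* state $\tau$. The *guard* $\gamma$ is a state of another agent. The move is *enabled* in a position if $\sigma$ and $\gamma$ are both occupied. Source and guard lie on the same platform, say $P_k$, and there are three kinds of moves.

- In a *step*, $\tau$ lies on $P_k$.
- In a *boarding*, $\gamma$ is a state of $P_{k+1}$, and $\tau$ lies on $P_{k+1}$.
- In an *exit* from $P_k$, $\tau$ lies on $P_{k-1}$. We then also specify a state $\rho(\tau)$ of $P_k$ that lies on $P_{k-1}$.

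For $1\le k\le K$, the *crew* $U_1,\dots,U_g$ of $P_k$ is $M_{k+1},P_{k+1}$ if $k<K$, and $T_1,\dots,T_N$ if $k=K$. For each such $k$ and each phase $\varphi\in\{1,2\}$ we introduce the following moves, where $s=1,\dots,g$.

| line | mover | kind | source | guard | target |
|---|---|---|---|---|---|
| 1 | $M_k$ | boarding | $A_*$ | $C_0$ | $A_0$ |
| 2 | $U_s$ | exit | $I(U_s)$ | $A_{s-1}$ | $B_s$ |
| 3 | $P_k$ | step | $C_{s-1}$ | $B_s$ | $C_s$ |
| 4 | $U_s$ | boarding | $B_s$ | $C_s$ | $D(U_s)$ |
| 5 | $M_k$ | step | $A_{s-1}$ | $D(U_s)$ | $E_s$ |
| 6 | $U_s$ | step | $D(U_s)$ | $E_s$ | $F(U_s)$ |
| 7 | $M_k$ | step if $s<g$, exit if $s=g$ | $E_s$ | $F'(U_s)$ | $A_s$ |
| 8 | $P_k$ | step | $C_g$ | $A_g$ | $H$ |

The states $A_0,A_s,B_s,C_s,E_s,H$ are new for each pair $(k,\varphi)$, which we write as a superscript when needed. The states $D(U)$ and $F(U)$ are the same in both phases. The states $A_g,B_s,C_s,H$ lie on $P_{k-1}$, and the other targets lie on $P_k$. There are two further states, $F(M_1)$ and $F(P_1)$, which lie on $P_0$. For the exits, $\rho(B_s)=C_{s-1}$ and $\rho(A_g)=C_g$. The remaining symbols are abbreviations.

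- For $\varphi=1$, $A_*=F(M_k)$ and $C_0=F(P_k)$. For $\varphi=2$, $A_*=A_g^{k,1}$ and $C_0=H^{k,1}$.
- The *idle* states are $I(M_k)=A_g^{k,2}$, $I(P_k)=H^{k,2}$ and $I(T_s)=F(T_s)$.
- $F'(U)=I(U)$ if $U$ is a platform, and $F'(U)=F(U)$ otherwise.

The *visit* $(k,\varphi)$ consists of line 1, then lines 2–7 for $s=1,\dots,g$ in turn, and then line 8. When $U_s=P_{k+1}$, the visits $(k+1,1)$ and $(k+1,2)$ are inserted between lines 6 and 7. Initially $M_1$ and $P_1$ are in $F(M_1)$ and $F(P_1)$, and all other agents are idle. The *run* consists of the visits $(1,1)$ and $(1,2)$. It contains $2^K$ visits with $k=K$.

To make the system compute, fix finite sets $Q$ and $\Sigma$ and a map $\delta:Q\times\Sigma\to Q\times\Sigma$. Replace each state of $M_K$ by copies *coloured* by the elements of $Q$. Replace each state of a tape agent by copies coloured by the elements of $Q\times\Sigma$. Each move gets one copy for every choice of colours of its source and guard. A coloured mover keeps its colour, with two exceptions, both for $k=K$.

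- In line 2, a mover of colour $(q',y)$ with a guard of colour $q$ takes the colour $\delta(q,y)$.
- In line 5, $M_K$ takes the first component of the colour of the guard.

The initial colours are arbitrary. Platforms have no colours, so $\rho$ remains well defined.

**Lemma 4** *The system has the following properties.*

*(i) In each position of the run, the next move is the only enabled move, and in the last position no move is enabled. Consecutive moves have different movers. When an exit with target $\tau$ is made, the platform being left is in state $\rho(\tau)$.*

*(ii) Moves with the same target are of the same kind. If $\tau$ is the target of an exit from $P_k$, every move of $P_k$ with guard $\tau$ has source $\rho(\tau)$.*

*(iii) Two different moves with the same guard have the same mover. Either their sources and targets are four different states, or the targets are equal and the sources are differently coloured copies of one state.*

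PROOF. Part (ii) is read from the table. For (iii), ignore colours first. A state is the guard of at most one move, except that $D(U_s)$ and $F'(U_s)$ each guard one move of $M_k$ in either phase. The sources and targets of those two moves are all different. Among the copies of a single move, the source and the guard determine the target. This proves (iii).

By induction, the crews of $P_k,\dots,P_K$ are idle at the beginning and at the end of each visit $(k,\varphi)$. Following the table, each move of the run therefore finds its mover in the source. Its guard is the target of the preceding move, or an initial state in the case of the first move. The last two assertions of (i) follow in the same way.

Initially only the first move is enabled. Suppose that one move is enabled and is made, with target $\tau$. A move enabled afterwards must have $\tau$ as its guard or as its source. By (iii), at most one move with guard $\tau$ is enabled, and the last target $H^{1,2}$ guards no move.

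No move with source $\tau$ is enabled. Indeed, at the moment when the source of a line is entered, the agent that owns the guard is in the following state.

| line | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| state | idle, or $C_g^{k,1}$ | $E_s$ or $E_g$ | idle | $C_{s-1}$ | idle | $A_{s-1}$ | $D(U_s)$ | $A_{g-1}$ |

In no case is this the guard of a move with that source. $\square$

**Lemma 5** *The states can be given integer lengths $\ell$, independent of colour and of absolute value $O(N^2\,29^K)$, such that every move $(\sigma,\gamma,\tau)$ satisfies*

$$\ell(\sigma)-16\ \ge\ \begin{cases}\ell(\tau)&\text{for a step,}\\ \ell(\tau)+\ell(\gamma)&\text{for a boarding,}\\ \ell(\tau)-\ell(\rho(\tau))&\text{for an exit.}\end{cases}$$

PROOF. It suffices to make $\ell(\sigma)$ strictly larger than the right-hand side and then multiply all lengths by 16. Ignore colours. Number the moves of the visits $(k,1)$ and $(k,2)$, without the inserted visits, from 1 to $n_k=12g+4$. Put $\lambda_K=n_K+1$ and $\lambda_k=n_{k+1}\lambda_{k+1}+1$ for $k<K$. Since $n_k=28$ for $k<K$, we have $\lambda_k>n_k$ for all $k$.

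Let $\ell(D(U))=1$ and $\ell(F(U))=0$. Every other state is the target of exactly one move, say number $e$ at level $k$. Give it length $-e$ if it lies on $P_k$, and length $-e\lambda_k$ if it lies on $P_{k-1}$. These lengths have the stated size, and every step lowers the length.

Let move $e$ be an exit. Its source has length greater than $-\lambda_k$, the state $\rho(\tau)$ has length at least $-(e-1)\lambda_k$, and $\ell(\tau)=-e\lambda_k$. This gives the inequality.

Let move $e$ be a boarding. If $e=1$, then $\ell(\sigma)=\ell(\gamma)=0$ and $\ell(\tau)=-1$. Otherwise $\sigma$ and $\gamma$ are the targets of moves $e-2$ and $e-1$, so $\ell(\sigma)-\ell(\gamma)=\lambda_k>1\ge\ell(\tau)$. $\square$

We now turn each agent $U$ into a body. It has a central column $d(U)$, and we write $d_k=d(P_k)$, so that $P_0$ is the root. For each state $\sigma$ of $U$ the body contains a path

$$d(U),\ b_\sigma,\ w_\sigma,\ a_\sigma,$$

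where $b_\sigma$ and $a_\sigma$ are rows and $w_\sigma$ is a column. For each move $\mu$ with guard $\gamma$, a further column $v_\mu$ is joined to $a_\gamma$ by a body edge.

If $\sigma$ lies on $P_k$, its *rest cell* is $(a_\sigma,d_k)$, of cost $\ell(\sigma)$. An agent with this link *rests* in $\sigma$. A move $\mu=(\sigma,\gamma,\tau)$, with $\sigma$ on $P_k$, gets a *route* from the rest cell of $\sigma$ to that of $\tau$. The route begins with

$$(a_\sigma,d_k),\quad(a_\sigma,v_\mu),\quad(b_\sigma,v_\mu),\quad(b_\tau,v_\mu).$$

The last three of these cells have costs $\ell(\sigma)-\ell(\gamma)-e$ for $e=1,2,3$. The route continues in row $a_\tau$ through the following columns, where $\rho=\rho(\tau)$.

| kind | columns, in order | costs, in order |
|---|---|---|
| step | $v_\mu,\ d_k$ | $\ell(\tau)-\ell(\gamma)+4,\quad \ell(\tau)$ |
| boarding | $v_\mu,\ w_\gamma,\ d_{k+1}$ | $\ell(\tau)+8,\quad \ell(\tau)+4,\quad \ell(\tau)$ |
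| exit | $v_\mu,\ d_k,\ w_\rho,\ d_{k-1}$ | $\ell(\tau)-\ell(\rho)-\ell(\gamma)+12,\quad \ell(\tau)-\ell(\rho)+8,\quad \ell(\tau)-\ell(\rho)+4,\quad \ell(\tau)$ |

By Lemma 4(ii), a cell that belongs to several routes gets the same cost from each. We call the rest cells and the route cells *admissible*.

**Lemma 6** *Let the agents rest in a position of the run, except that the mover of the next move may have advanced along its route without reaching the end. Then exactly one improving $2\times2$ pivot has an admissible entering cell, and it advances the mover to the next cell of its route. In the last position of the run there is no such pivot.*

PROOF. The guard's agent rests in $\gamma$, and in an exit the platform rests in $\rho(\tau)$. Hence each cell of the route is reached from the previous one by a pivot of type (H) or (V). Let $h_0$ and $h_1$ be the heights of the mover before and after the move. Along the route its height is $h_0,h_0-1,h_0-2,h_0-3$, followed by the last two, three or four of

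$$h_1+12,\quad h_1+8,\quad h_1+4,\quad h_1.$$

By Lemma 5, $h_1\le h_0-16$. So advancing is improving, and going back is not.

To exclude other pivots we use the following list, which is read from the routes. Let $\sigma$ and $\sigma'$ be states. An admissible cell in row $a_\sigma$, whose column is joined to $a_{\sigma'}$ by a body edge, is of one of four forms.

(a) It is the second cell of a move with source $\sigma$ and guard $\sigma'$. Both states lie on the same platform, and the cost is $\ell(\sigma)-\ell(\sigma')-1$.

(b) It is the last cell but one of a step or exit with target $\sigma$. Both states lie on the same platform, and the cost is $\ell(\sigma)-\ell(\sigma')+4$.

(c) It belongs to a boarding with guard $\sigma'$ and target $\sigma$. Then $\sigma$ lies on the agent of $\sigma'$, and its platform has a larger index than that of $\sigma'$.

(d) It is the cell $(a_\sigma,v_\nu)$ of an exit $\nu$ with guard $\sigma'$ and target $\sigma$. Then $\sigma'$ does not lie on the agent of $\sigma$, and its platform has a larger index than that of $\sigma$.

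We go through the types of Lemma 3. Let $\mu$ be the current move, if there is one.

CASE 1. *Type (V).* Outside the $v$-columns all admissible cells lie in $a$-rows, and two $a$-rows of one body are at distance 6. So the column is $v_\mu$. Among its four admissible cells, only those that are consecutive on the route have rows at distance 2.

CASE 2. *Type (L).* We show that the costs of the two admissible cells involved have a positive sum.

Suppose first that one of them lies in a $b$-row. It then lies in the column $v_\nu$ of a move $\nu=(\sigma,\gamma,\tau)$ of some agent $U$, and costs at least $\ell(\sigma)-\ell(\gamma)-3$. The other cell lies in row $a_\gamma$, and in $d(U)$ or a $w$-column of $U$. Since $\gamma$ does not lie on $U$, that cell is neither a rest cell nor part of a boarding. So it belongs to an exit from $U$ with target $\gamma$, and costs at least $\ell(\gamma)-\ell(\rho(\gamma))+4$. By Lemma 4(ii), $\sigma=\rho(\gamma)$. The sum is therefore at least 1.

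Otherwise the rows are $a_\sigma$ and $a_{\sigma'}$, and the list applies to both cells, with the roles of the two states exchanged. If the states lay on different platforms, one cell would have form (c) and the other form (d). These forms contradict each other as to whether one state lies on the agent of the other. So both cells have form (a) or (b). If both had form (a), then $\mu$ and a second move would be enabled in the same position, against Lemma 4(i). Hence the sum is at least 3.

CASE 3. *Type (H), for an agent resting in a state $\sigma$ on $P_k$.* The common neighbour is a row adjacent to $d_k$.

If it is a $b$-row of $P_k$, the new column is a $w$-column of $P_k$, or it is $v_\mu$ and $P_k$ is the mover. In the former case the cell can only have form (c), with cost $\ell(\sigma)+4$, and the height rises. In the latter case the cell is not admissible.

If it is the row $a_{\sigma'}$ of another agent resting on $P_k$, the cell has form (a) or (b). Form (b) raises the height. Form (a) belongs to an enabled move, which must be $\mu$, and then the pivot is the first one of the route.

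Finally, it may be the row $a_\tau$ of the mover during an exit from $P_k$. As $\tau$ lies on $P_{k-1}$, only form (c) could occur. But $\sigma$ lies on $P_k$, which is not the mover.

CASE 4. *Type (H), for the mover of $\mu=(\sigma,\gamma,\tau)$ with its link in column $v_\mu$.* Let $\sigma$ lie on $P_k$. The common neighbour is $a_\gamma$. The new column is therefore $d_k$, or $w_\gamma$, or $v_\nu$ for another move $\nu$ with guard $\gamma$.

An admissible cell in column $d_k$ is the previous or the next cell of the route. By Lemma 4(ii), an admissible cell in column $w_\gamma$ is either the next cell of a boarding, or a cell of form (b) in row $a_\sigma$, which gives height $h_0+4$. By Lemma 4(iii), an admissible cell in column $v_\nu$ lies in row $b_\tau$ or $a_\tau$. It has the same cost as the present link, so the height does not change.

CASE 5. *Type (H), for the same mover with its link in row $a_\tau$ beyond column $v_\mu$.*

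From $w_\gamma$ in a boarding, the columns within reach are $d_{k+1}$, $d_k$, and the columns $v_\nu$ of moves with guard $\gamma$. The first gives the next cell. The second gives no admissible cell. An admissible cell in one of the others has form (c) and raises the height by 4.

From $d_k$ in an exit, the only admissible cell in a $w$-column of $P_k$ is the next cell. Every other column within reach is joined to the row $a_{\sigma'}$ of an agent resting on $P_k$. An admissible cell there has form (d) and raises the height by 4.

From $w_\rho$ in an exit, the columns $d_k$ and $d_{k-1}$ give the previous and the next cell. Every other column within reach is joined to $a_\rho$ by a body edge, so an admissible cell there has form (a) or (b). With form (a), the same mover would have an enabled move directly after $\mu$, against Lemma 4(i). Form (b) leaves the height unchanged. $\square$

It remains to make the optimum accessible exactly when the run enters a chosen state. Let $\omega$ be a state that is not occupied initially. Delete all moves with guard $\omega$, so that the run stops as soon as $\omega$ is entered. Lemmas 4–6 remain valid for this shortened run.

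**Lemma 7** *By adding three rows and three columns, the construction can be completed to a non-degenerate TP with a unique optimum $X^*$ and a vertex $X_0$, with the following properties.*

*(i) Starting from $X_0$, there is exactly one improving $2\times2$ pivot at each vertex until the run is completed.*

*(ii) If the run enters $\omega$, every maximal sequence of improving $2\times2$ pivots from $X_0$ ends at $X^*$.*

*(iii) If it does not, the only such sequence ends at a vertex that is not optimal.*

*Supplies and demands are integers of size $O((m+n)^2)$, and costs are integers of $O(K+\log(m+n))$ bits.*

PROOF. Let $\omega$ lie on $P_k$. Join a new column $v_\omega$ to $a_\omega$ by a body edge. Call the rows and columns introduced so far the *core*. Add one more body $Z$, the path

$$i_1,\ j_1,\ i_2,\ j^*,\ i^*,$$

in which $i_1,i_2,i^*$ are rows. Define supplies and demands by (1). Then raise both $r_{i^*}$ and $c_{j^*}$ by the least multiple of $W$ that exceeds the total demand of the core. In a configuration this only raises the value of the body edge $(i^*,j^*)$, so Lemma 2 still holds.

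Let $S$ be the total supply. Let $L$ be one more than the largest absolute cost of an admissible cell, and let $\Lambda=2LS+1$. The remaining costs are as follows.

- The *hub cells* are $(i^*,j)$ for core columns $j$, and $(i,j^*)$ for core rows $i$. They cost $-L$.
- The cells $e_1=(i_1,d_k)$, $e_2=(i_1,v_\omega)$ and $e_3=(i_2,v_\omega)$ cost $3\Lambda$, $2\Lambda$ and $\Lambda$.
- All cells still without a cost are *forbidden*. They cost $4\Lambda S$.

The data have the stated sizes. Vertices are integral, so a vertex that uses a forbidden cell costs more than $3\Lambda S$, and hence more than every vertex that uses none. Improving pivots from a vertex without forbidden cells therefore never introduce one.

Let $\mathcal F$ be the face on which the forbidden cells and $e_1,e_2,e_3$ vanish. It is not empty, since $Z$ can be given the link $(i^*,v_\omega)$. Its vertices cost at most $LS$, and all other vertices cost at least $\Lambda-LS>LS$. So improving pivots never leave $\mathcal F$, and $\mathcal F$ contains all optima.

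Let $X$ be a vertex of $\mathcal F$. The cell $(i^*,j^*)$ is positive, because $r_{i^*}$ exceeds the demand of the core. Suppose that $G(X)$ has an edge within the core, and take the component of that edge in the subgraph induced by the core. As $G(X)$ is connected, this component meets a positive hub cell. Say this is $(i^*,j)$; the other case is symmetric. Column $j$ has a neighbour $i$ in the core. The path $i,j,i^*,j^*$ gives a $2\times2$ pivot that changes the cost by $-2L-t_{ij}<0$ per unit.

At most one point of $\mathcal F$ has no edge within the core, since this condition determines all entries. It follows that there is a unique optimum $X^*$, and that every other vertex of $\mathcal F$ admits an improving $2\times2$ pivot.

Let $X_0$ be the configuration in which the agents rest in their initial states and $Z$ has link $e_1$. While $Z$ is attached by a single edge, it does not affect distances in the core, so Lemma 6 applies. While its link is $e_1$, the row and column of $e_3$, and those of each hub cell, are at distance at least 5. Those of $e_2$ are at distance 3 exactly when an agent rests in $\omega$. This proves (i). It also proves (iii), because a vertex that uses $e_1$ is not optimal.

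Suppose that the run has entered $\omega$. No admissible cell then gives an improving $2\times2$ pivot, and the only improving one moves the link of $Z$ to $e_2$. From there the candidates are $e_1$ and $e_3$, and only $e_3$ is improving. From $e_3$ the candidates are $e_2$, $(a_\omega,j^*)$ and $(i^*,v_\omega)$. They change the cost per unit by $\Lambda$, $\Lambda-L$ and $-\Lambda-L$, so only the last is improving. It leads into $\mathcal F$, which proves (ii). $\square$

Take $N=1$, a single colour, and $\omega=H^{1,2}$, the last state entered in the run. The system then has $O(K)$ states and moves, and the run makes more than $2^K$ moves. Lemma 7 gives the main theorem.

**Theorem 2** *For every $K\ge1$ there is a non-degenerate TP with $m+n=O(K)$, integer supplies and demands of size $O(K^2)$ and integer costs of $O(K)$ bits, which has a vertex $X_0$ with the following property. Every maximal sequence of improving $2\times2$ pivots from $X_0$ ends at the unique optimum and has more than $2^K$ pivots. The first $2^K$ pivots are the same in all these sequences.*

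**Theorem 3** *It is PSPACE-complete to decide, for a given TP and vertex, whether an optimum can be reached from that vertex by improving $2\times2$ pivots. This holds even for non-degenerate problems with integer supplies and demands of size $O((m+n)^2)$.*

PROOF. The pivots can be guessed one at a time, so the problem is in PSPACE by Savitch's theorem [14].

For hardness, consider a head with state set $Q$ that sweeps repeatedly over $N$ tape squares from left to right. At each square it replaces its state and the symbol by their image under $\delta$. It keeps its state from one sweep to the next. It has a halting state $q_h$, different from the initial one, which it never leaves.

Whether the head ever enters $q_h$ is PSPACE-hard, by a standard reduction from acceptance by deterministic linear bounded automata [8]. Write each instantaneous description of the automaton as a word of length $N+1$, with end markers and with the control state attached to the scanned symbol. Concatenate successive descriptions to $z_1z_2\cdots$, and let $z_0$ be a marker. Then $z_{e+N+1}$ is a function of $z_{e-1},z_e,z_{e+1}$. Start with the tape $z_2\cdots z_{N+1}$, and let the head remember the last two symbols read, initially $z_0$ and $z_1$. On reading $z_{e+1}$ it writes $z_{e+N+1}$. It enters $q_h$ when it meets the accepting state.

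Choose the least $K\ge2$ with $2^K\ge|Q||\Sigma|^N$. If the head ever enters $q_h$, it does so within $2^K$ sweeps. Colour $M_K$ initially with the initial state of the head, and let the second component of the colour of $T_s$ be the $s$-th tape symbol. Each visit with $k=K$ then performs one sweep. Let $\omega$ be the copy of $A_N^{K,2}$ with colour $q_h$. The run enters $\omega$ if and only if the head enters $q_h$. The TP of Lemma 7 can be written down in polynomial time, and its optimum is reachable from $X_0$ exactly in this case. $\square$

The lower bound is not tied to cycles of length four.

**Corollary 1** *For all $p\ge10$ and $K\ge1$ there is a TP with $m+n=O(pK)$ and a vertex from which every maximal sequence of improving pivots, each on a cycle through at most $p$ rows, ends at the optimum and has more than $2^K$ pivots.*

PROOF. Choose an odd integer $u$ with $p/3<u\le p/2$. In the TP of Theorem 2, replace each of the $O(K)$ cells $(i,j)$ that are not forbidden by a path of length $u$ from $i$ to $j$ through new rows and columns. The first edge of the path inherits the cost, and the others cost 0. Let $S'=S+1$. Give the first new column demand $S'$, give the other new rows and columns supply or demand $2S'$, and raise $c_j$ by $S'$. A value $x$ in the old cell then corresponds to the values

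$$x,\quad S'-x,\quad S'+x,\quad\dots,\quad S'-x,\quad S'+x$$

along the path, and only the first of these can vanish. Forbid all other cells by a sufficiently large cost, as before.

The vertices without forbidden cells of the two problems correspond to each other. They have equal costs, and their graphs are spanning trees. The pivots between them also correspond, with cycle lengths multiplied by $u$. A $2\times2$ pivot now passes through $2u\le p$ rows, and every other pivot through at least $3u>p$ rows. $\square$

The exponent in Theorem 2 is best possible up to a logarithmic factor. An improving sequence never repeats a vertex, and there are at most $m^{n-1}n^{m-1}$ vertices, this being the number of spanning trees. The negative costs play no role, since adding a constant to all costs does not change which pivots are improving.

The theorem also applies to the unrestricted simplex method under any rule that takes an improving $2\times2$ pivot whenever there is one. In particular, choosing an improving pivot with a shortest cycle takes exponentially many steps in the worst case, however ties are broken. A polynomial primal simplex algorithm that works from every starting vertex must sometimes prefer a longer cycle, even where the pivots of [16] are certain to lead to the optimum.

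Our guarantee of success concerns the vertex $X_0$. The same instances may have other non-optimal vertices, not reachable from $X_0$, at which no $2\times2$ pivot is improving. We do not know whether an exponential lower bound holds when every non-optimal vertex of the polytope admits an improving $2\times2$ pivot.
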